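\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Ortho}{Ortho}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\title{The Price of a Clipped Trust Ratio:\\ From Quartic to Nearly Linear with a Layer-Wise Gate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trust-ratio variants of Muon multiply each layer's orthogonalized step by a scalar clipped to $[r_{\min},r_{\max}]$. Lou and You proved a nuclear-norm rate for arbitrary multipliers in this band. In terms of $R=r_{\max}/r_{\min}$, their theorem needs $O(R^4\epsilon^{-4})$ samples to reach accuracy $\epsilon$. We show that the factor $R^4$ is attained, whatever the constant learning rate, momentum and batch size. We then reduce it to $R\log R$ with a \emph{gate} that lets a layer skip its step when its momentum is within estimation error of zero. The gate stores one scalar per layer, never reads the multipliers, and alters no step that it accepts. Without momentum, it gives the inequality of Lou and You with $R$ in place of $R^2$ and the same constants. With Nesterov momentum, it needs $O(R\log R\cdot\epsilon^{-4})$ samples, even at batch size one and with only a variance bound on the noise. A matching lower bound shows that this analysis is tight, including the logarithm. No skipping rule can make the number of iterations sublinear in $R$.
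\end{abstract}

\section{Introduction}

Muon \citep{jordan} moves each weight matrix along the polar factor of its momentum, and is now used in large language-model training \citep{moonlight}. The polar factor carries no scale, so it is natural to supply one for each layer. OrScale \citep{orscale} does so with a trust ratio in the style of LARS and LAMB \citep{lars,lamb}. The ratio depends on the current weights and the current sample, and it is clipped to a band $[r_{\min},r_{\max}]$.

The convergence theorem for OrScale \citep[Theorem~1]{orscale} uses nothing about the ratio except this band. For zero momentum and weight decay, it states that after $T$ steps at batch size $b$,
\begin{equation}
\big(\E\,\Psi(W_a)\big)^2\le\frac{4R^2\Delta\bar L}{T}+\frac{2R^2\bar\sigma^2}{b},\qquad R=\frac{r_{\max}}{r_{\min}}.
\label{eq:source}
\end{equation}
Here $\Psi$ is a normalized nuclear norm of the gradient, $W_a$ is a random iterate, and $\Delta,\bar L,\bar\sigma$ measure the initial gap, smoothness and noise. Both $T$ and $b$ must grow like $R^2$, so the number of samples grows like $R^4$. OrScale's default band for language models is $[0.1,5]$, for which $R^4$ exceeds six million. Is this price real, and can it be avoided while keeping the multipliers?

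It is real, and it comes from a single effect. A layer whose gradient is too small to estimate still takes a full step, and that step can go uphill. If this layer runs at $r_{\max}$, it cancels the progress of another layer that runs at $r_{\min}$ and has a gradient $R$ times larger. The remedy is to let the first layer stand still. Two difficulties arise in proving that this works. A layer's gradient can drift far beyond its own threshold because \emph{other} layers move. Also, under a variance bound, a fixed threshold is crossed by noise with polynomially small probability, which still leaves a factor $R^2$. We handle the first by charging drift to the layers that move, and the second by raising the threshold with the observed spread of recent gradients.

\textbf{Contributions.}
\begin{itemize}[leftmargin=1.2em,itemsep=2pt,topsep=2pt]
\item \textbf{The same bound with the square root of the price.} Under the assumptions of \eqref{eq:source}, a fixed threshold replaces $R^2$ by $R$ in both terms (Theorem~\ref{thm:basic}).
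\item \textbf{Nearly linear sample complexity.} With momentum and a variance-aware threshold, $O(R\log R\cdot\Delta\bar L\bar\sigma^2/\epsilon^4)$ samples suffice for any clipped multiplier (Theorem~\ref{thm:main}, Corollary~\ref{cor:samples}). The proof extends to Newton--Schulz directions and to coupled weight decay (Proposition~\ref{prop:general}).
\item \textbf{The exact order without a gate.} The ungated update needs $\Theta(R^4\Delta\bar L\bar\sigma^2/\epsilon^4)$ samples in the worst case under its best constant parameters (Theorem~\ref{thm:ungated}). So \eqref{eq:source} cannot be improved in $R$ by a better analysis alone.
\item \textbf{Tightness.} Both terms of the variance-aware bound are attained, and every skipping rule needs $\Omega(R\Delta\bar L/\epsilon^2)$ iterations (Theorem~\ref{thm:tight}).
\end{itemize}

\section{Background and positioning}

\textbf{Muon without multipliers.}
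Most stochastic analyses of Muon split the momentum error into noise and drift, following Cutkosky and Mehta \citep{cm}; see \citep{scion,gluon}. We use this split too. Peng et al.\ \citep{peng} treat coupled layers, Nesterov momentum and finitely many Newton--Schulz steps. Matching upper and lower bounds in spectral geometry are given in \citep{hubler,zhanglin,tao}, and the exponent $\epsilon^{-4}$ is optimal for smooth nonconvex problems with bounded variance \citep{arjevani}. These works use prescribed step lengths, and do not address the dependence on $R$.

\textbf{Multipliers in a band.}
The closest result is \eqref{eq:source}, whose model and criterion we adopt. Guo et al.\ \citep{guo} analyze unnormalized momentum with arbitrary bounded coordinate-wise multipliers. Their parameter choices give a leading term of order $R^{5/2}\epsilon^{-4}$ for the Euclidean gradient norm. Wang and Johansson \citep{wj} study a single step size that varies in a band. DGA-Muon \citep{dga} is analyzed through upper and lower bounds on its scaling factors, and its bound has a noise floor. We know of no earlier bound that is nearly linear in $R$ for arbitrary sample-dependent layer-wise multipliers, and of no lower bound in $R$ for the orthogonalized update. Appendix~\ref{app:compare} compares the guarantees.

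\textbf{Origins of the ingredients.}
Freezing an update inside a dead zone is classical in adaptive control \citep{pn}. Comparing a gradient estimate with its sample variance is the idea of the norm test for choosing batch sizes \citep{byrd}. Our concentration lemma is a self-normalized inequality of the kind studied in \citep{dkl}, and we derive it from Pinelis's inequality \citep{pinelis}. Rare large gradients are the standard way to mislead Adam and sign methods \citep{reddi,karimireddy}, and our noise constructions use them.

\section{Deriving the gate}

\textbf{Notation.} Layer $\ell$ is an $m_\ell\times n_\ell$ matrix, and $p_\ell=\min(m_\ell,n_\ell)$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The polar factor of $A$, with $\Ortho(0)=0$, satisfies $\langle A,\Ortho(A)\rangle=\|A\|_*$ and has operator norm at most one. In layer $\ell$ we have $\|\Ortho(A)\|\le\sqrt{p_\ell}$ and $\|A\|_*\le\sqrt{p_\ell}\|A\|$. Given stochastic gradients $G_{\ell,t}$ and momentum $\mu\in[0,1)$, Muon computes
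\begin{equation}
M_{\ell,t}=\mu M_{\ell,t-1}+G_{\ell,t},\qquad \widetilde M_{\ell,t}=\mu M_{\ell,t}+G_{\ell,t},\qquad Q_{\ell,t}=\Ortho(\widetilde M_{\ell,t}),
\label{eq:front}
\end{equation}
from $M_{\ell,0}=0$. Put $\alpha=1-\mu$. For a learning rate $\eta>0$ and a band with $r_{\min}>0$, put $\gamma_-=\eta r_{\min}$ and $\gamma_+=\eta r_{\max}$.

\subsection{The derivation}

Consider one layer with smoothness $L$ and gradient $g$. Let $\bar M$ be an estimate of $g$ and let $Q=\Ortho(\bar M)$. A step of length $\gamma\le\gamma_+$ along $-Q$ lowers the loss by at least
\[
\gamma\,\Big(\langle\bar M,Q\rangle-\sqrt p\,\|\bar M-g\|-\tfrac12\gamma_+Lp\Big).
\]
An unfavorable multiplier weights this bracket by $\gamma_-$ when it is positive and by $\gamma_+$ when it is negative. That is how both errors acquire an extra factor $R$. The sign of the bracket does not depend on the multiplier, however. If we step only when $\langle\bar M,Q\rangle$ exceeds a bound on the two errors, then $R$ multiplies only the amount by which that bound fails.

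Under a variance bound, such failures are mostly caused by a few large samples. These also raise the empirical variance of the gradients in the momentum window. We therefore add that variance to the threshold.

\begin{definition}[Layer-wise gate]
\label{def:gate}
Let $V_{\ell,t}=\mu V_{\ell,t-1}+\|G_{\ell,t}\|^2$ with $V_{\ell,0}=0$, and set
\[
z_t=\frac{1-\mu^{t+1}}{\alpha},\qquad \bar M_{\ell,t}=\frac{\widetilde M_{\ell,t}}{z_t},\qquad
v_{\ell,t}=\frac{\mu V_{\ell,t}+\|G_{\ell,t}\|^2}{z_t}-\|\bar M_{\ell,t}\|^2 .
\]
For thresholds $\tau_\ell\ge0$ and a coefficient $\zeta\in[0,1]$, the gate is
\[
\chi_{\ell,t}=\one\{\alpha t\ge1\}\cdot\one\big\{\langle\bar M_{\ell,t},Q_{\ell,t}\rangle>\sqrt{p_\ell}\,(\tau_\ell+\zeta\sqrt{v_{\ell,t}})\big\}.
\]
\end{definition}

The first factor is an idle phase of fewer than $1/\alpha$ steps that fills the momentum buffer. It is empty when $\mu=0$. Steps after the idle phase are called \emph{active}.

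\subsection{The resulting algorithm}

\begin{algorithm}[h]
\caption{Gated orthogonalized update at step $t$.}
\label{alg}
\begin{algorithmic}[1]
\For{each layer $\ell$}
\State Compute $Q_{\ell,t}$ by \eqref{eq:front} and $\chi_{\ell,t}$ by Definition~\ref{def:gate}.
\State Receive any multiplier $\hat r_{\ell,t}\in[r_{\min},r_{\max}]$. \Comment{for example, OrScale's ratio}
\State $W_{\ell,t+1}\gets W_{\ell,t}-\eta\,\hat r_{\ell,t}\,\chi_{\ell,t}\,Q_{\ell,t}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Cost and special cases.} The gate needs one stored scalar, two Frobenius norms and one inner product per layer. The \emph{ungated update} omits the second factor of $\chi_{\ell,t}$, and may keep or omit the idle phase. At $\mu=0$ it is the update to which \eqref{eq:source} applies.

\section{Convergence theory}

All proofs are in Appendix~\ref{app:proofs}. Write $\|U\|_L^2=\sum_\ell L_\ell\|U_\ell\|^2$, where $L_\ell>0$. Let $\cF_t$ contain everything up to and including step $t$. The multipliers $\hat r_{\ell,t}$ are arbitrary $\cF_t$-measurable elements of the band, so they may depend on the current sample. The initial point is fixed, and its loss is at most $\inf f+\Delta$. We assume \textbf{(A1)} layer-wise smoothness,
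\[
\sum_\ell L_\ell^{-1}\|\nabla_\ell f(W)-\nabla_\ell f(W')\|^2\le\|W-W'\|_L^2,
\]
and \textbf{(A2)} bounded variance: given $\cF_{t-1}$, the noise $\xi_{\ell,t}=G_{\ell,t}-\nabla_\ell f(W_t)$ has mean zero and second moment at most $\sigma_\ell^2/b$. Layers may interact under (A1), which implies
\begin{equation}
f(W-U)\le f(W)-\langle\nabla f(W),U\rangle+\tfrac12\|U\|_L^2.
\label{eq:quad}
\end{equation}
Like \eqref{eq:source}, Theorem~\ref{thm:basic} needs only \eqref{eq:quad} in place of (A1). Following \citep{orscale}, let $W_a$ be uniform on $W_1,\dots,W_T$, and put
\[
P=\sum_\ell p_\ell,\quad B=\sum_\ell L_\ell p_\ell,\quad \bar L=\frac BP,\quad
\bar\sigma=\frac{\sum_\ell\sqrt{p_\ell}\,\sigma_\ell}{\sqrt P},\quad
\Psi(W)=\frac{\sum_\ell\|\nabla_\ell f(W)\|_*}{\sqrt P}.
\]
Finally, let $\Lambda=\log(3R^2)>1$.

\begin{theorem}[Gated rate without momentum]
\label{thm:basic}
Take $\mu=\zeta=0$, $\eta=\sqrt{2\Delta/(r_{\min}r_{\max}TB)}$ and $\tau_\ell=\frac12\gamma_+L_\ell\sqrt{p_\ell}+\frac12\sigma_\ell\sqrt{R/b}$. For any clipped multipliers, Algorithm~\ref{alg} satisfies
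\[
\big(\E\,\Psi(W_a)\big)^2\le\frac{4R\Delta\bar L}{T}+\frac{2R\bar\sigma^2}{b}.
\]
\end{theorem}

The right side is that of \eqref{eq:source} divided by $R$. At $R=50$, the certified number of samples falls by a factor of $2500$. Momentum and the variance term remove almost another factor $R$.

\begin{theorem}[Gated rate with momentum]
\label{thm:main}
Take $\eta=\frac13\sqrt{\alpha\Delta/(r_{\min}r_{\max}TB)}$ and $\tau_\ell=\theta_\ell+5\gamma_+L_\ell\sqrt{p_\ell}/\alpha$. Under (A1) and (A2), for any clipped multipliers, Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For any $\mu\in[0,1)$, with $\zeta=0$ and $\theta_\ell=\sigma_\ell\sqrt{\alpha R/b}$,
\[
\E\,\Psi(W_a)\le8\sqrt{\frac{R\Delta\bar L}{\alpha T}}+4\bar\sigma\sqrt{\frac{\alpha R}{b}}.
\]
\item For $\alpha\le1/(64\Lambda)$, with $\zeta=8\sqrt{\alpha\Lambda}$ and $\theta_\ell=2\zeta\sigma_\ell/\sqrt b$,
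\[
\E\,\Psi(W_a)\le8\sqrt{\frac{R\Delta\bar L}{\alpha T}}+28\bar\sigma\sqrt{\frac{\alpha\Lambda}{b}}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Sample complexity]
\label{cor:samples}
Let $0<\epsilon\le\sqrt{\Delta\bar L}$ and $1\le b\le\bar\sigma^2/\epsilon^2$. In part (b), choose $\alpha=b\epsilon^2/(56^2\Lambda\bar\sigma^2)$ and $T=\lceil256R\Delta\bar L/(\alpha\epsilon^2)\rceil$. Each term is then at most $\epsilon/2$, so $\E\,\Psi(W_a)\le\epsilon$ with
\[
bT=O\Big(R\log(2R)\,\frac{\Delta\bar L\bar\sigma^2}{\epsilon^4}\Big).
\]
\end{corollary}

For the lower bounds, fix any $p\ge1$, any $\Delta,L,\sigma>0$, and a method with all its parameters, including $b$ and $T$. We consider problems satisfying (A1) and (A2) with two $p\times p$ layers, $L_\ell=L$ and $\sigma_\ell=\sigma$, in which each gradient is an average of $b$ independent samples. Thus $\bar L=L$ and $\bar\sigma=\sqrt2\sigma$. The method \emph{stalls at level $E$} if some such problem and some clipped multiplier rule give
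\[
\Prob\Big(\min_{t\le T}\Psi(W_t)\ge E\Big)\ge\tfrac12 .
\]
This implies $\E\,\Psi(W_a)\ge E/2$. Below, $c$ denotes a positive universal constant.

\begin{theorem}[The ungated update pays $R^4$]
\label{thm:ungated}
Suppose that $\mu\le0.9995$ or $R\ge2000$. For all $\eta,b,T$, the ungated update, with or without the idle phase, stalls at level
\[
c\,\min\Big\{\sqrt{\Delta L},\ R\sqrt{\frac{\Delta L}{\alpha T}}+R\sigma\sqrt{\frac\alpha b}\Big\}.
\]
For $\mu\le0.9995$, multipliers that are constant in time suffice. Conversely, for all $\mu$ and $R$, the ungated update with the idle phase and $\gamma_+=\sqrt{\alpha\Delta/(5TB)}$ satisfies
\[
\E\,\Psi(W_a)\le6R\sqrt{\frac{\Delta\bar L}{\alpha T}}+4R\bar\sigma\sqrt{\frac\alpha b}
\]
on every problem obeying (A1) and (A2).
\end{theorem}

To guarantee accuracy $\epsilon<c\sqrt{\Delta L}/2$, both terms in the lower bound must be $O(\epsilon)$. Their product does not depend on $\alpha$, and it gives $bT=\Omega(R^4\Delta L\sigma^2/\epsilon^4)$. The case $\mu=0$ shows that both terms of \eqref{eq:source} are sharp.

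\begin{theorem}[Limits of gating]
\label{thm:tight}
(a) For all $R,\eta,\mu,b,T$ and every rule for choosing $\chi_{\ell,t}\in\{0,1\}$, the update stalls at level $c\min\{\sqrt{\Delta L},\sqrt{R\Delta L/T}\}$.

(b) Let $R\ge2000$, $\alpha\le1/(64\Lambda)$ and $0\le\zeta\le8\sqrt{\alpha\Lambda}$. For all $\eta,b,T$ and all thresholds, Algorithm~\ref{alg} stalls at level
\[
c\,\min\Big\{\sqrt{\Delta L},\ \sqrt{\frac{R\Delta L}{\alpha T}}+\sigma\sqrt{\frac{\alpha\Lambda}{b}}\Big\}.
\]
\end{theorem}

Part (b) matches Theorem~\ref{thm:main}(b) term by term. Multiplying the terms as before shows that this parameter family needs $\Omega(R\log R\cdot\Delta L\sigma^2/\epsilon^4)$ samples. The cap $\sqrt{\Delta L}$ is unavoidable, because the initial point has $\Psi\le\sqrt{2\Delta L}$.

\section{Discussion and conclusion}

An orthogonalized step has full length even when its direction is unreliable. With a common step size, this affects only constants. With layer-wise multipliers it costs a factor $R^4$, because errors in fast layers are paid for by slow layers. Skipping the unreliable steps lowers the factor to $R\log R$ and leaves the trust ratio in control of all other steps.

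\textbf{Limitations.} These are worst-case results, and we report no experiments. The thresholds use upper bounds on each $L_\ell$ and $\sigma_\ell$, whereas \eqref{eq:source} uses only $\Delta$ and $B$. The constants in Theorem~\ref{thm:main} are not optimized; at $R=50$, Theorem~\ref{thm:basic} certifies fewer samples. The lower bounds concern constant parameters and unfavorable multipliers in the band, and do not assert that OrScale's particular ratio behaves this way. The bound $R\log R$ is proved tight for our gate. Whether another method that never reads the multipliers can use fewer samples remains open.

\appendix

\section{Proofs}
\label{app:proofs}

Write $g_{\ell,t}=\nabla_\ell f(W_t)$, $\gamma_{\ell,t}=\eta\hat r_{\ell,t}$ and $U_{\ell,t}=\gamma_{\ell,t}\chi_{\ell,t}Q_{\ell,t}$. We use the inequality $(x-\theta)_+\le x^2/(4\theta)$ for $\theta>0$. In a layer with $\sigma_\ell=0$, all noise terms below are zero.

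\subsection{Proof of Theorem~\ref{thm:basic}}

Let $\theta_\ell=\frac12\sigma_\ell\sqrt{R/b}$ and $Z_{\ell,t}=(\|\xi_{\ell,t}\|-\theta_\ell)_+$. Then $R\,\E Z_{\ell,t}\le R\sigma_\ell^2/(4b\theta_\ell)=\theta_\ell$. Since $\mu=0$, we have $\bar M_{\ell,t}=G_{\ell,t}$ and
$\langle g_{\ell,t},Q_{\ell,t}\rangle\ge\|G_{\ell,t}\|_*-\sqrt{p_\ell}(\theta_\ell+Z_{\ell,t})$.
By \eqref{eq:quad} and the definition of the gate,
\begin{align*}
f(W_{t+1})-f(W_t)&\le-\sum_\ell\gamma_{\ell,t}\chi_{\ell,t}\big(\|G_{\ell,t}\|_*-\sqrt{p_\ell}\,\tau_\ell-\sqrt{p_\ell}\,Z_{\ell,t}\big)\\
&\le-\gamma_-\sum_\ell\big(\|G_{\ell,t}\|_*-\sqrt{p_\ell}\,\tau_\ell\big)_++\gamma_+\sum_\ell\sqrt{p_\ell}\,Z_{\ell,t}.
\end{align*}
Sum over $t$ and take expectations. Jensen's inequality gives $\E\|G_{\ell,t}\|_*\ge\E\|g_{\ell,t}\|_*$, so
\[
\sqrt P\,\E\,\Psi(W_a)\le\frac{\Delta}{\gamma_-T}+\frac{\gamma_+B}2+2\sum_\ell\sqrt{p_\ell}\,\theta_\ell
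=\sqrt{\frac{2R\Delta B}{T}}+\bar\sigma\sqrt{\frac{PR}b}.
\]
Divide by $\sqrt P$ and apply $(x+y)^2\le2x^2+2y^2$. \qed

\subsection{Momentum weights and gradient drift}

Unrolling the recursions gives
\[
\bar M_{\ell,t}=\sum_{k\le t}w_{t,k}G_{\ell,k},\qquad v_{\ell,t}=\sum_{k\le t}w_{t,k}\|G_{\ell,k}-\bar M_{\ell,t}\|^2,
\]
where $w_{t,t}=(1+\mu)/z_t$ and $w_{t,k}=\mu^{t-k+1}/z_t$ for $k<t$. The weights sum to one and are nondecreasing in $k$. Since $z_t\ge(1-e^{-\alpha t})/\alpha\ge\frac12\min\{t,1/\alpha\}$,
\begin{equation}
w_{t,k}\le4\max\{\alpha,1/t\},\qquad\text{and}\qquad w_{t,t-j}\le2\alpha\mu^j\quad\text{if }\alpha t\ge1,\ j\ge1.
\label{eq:weights}
\end{equation}
Define the noise, the drift and the total squared movement by
\[
N_{\ell,t}=\sum_kw_{t,k}\xi_{\ell,k},\qquad d_{\ell,t}^2=\sum_kw_{t,k}\|g_{\ell,k}-g_{\ell,t}\|^2,\qquad \cE=\sum_{t\le T}\|U_t\|_L^2.
\]
Put $s_\ell=2\sigma_\ell\sqrt{\alpha/b}$. When $\alpha t\ge1$,
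\begin{equation}
\|\bar M_{\ell,t}-g_{\ell,t}\|\le\|N_{\ell,t}\|+d_{\ell,t},\qquad \E\|N_{\ell,t}\|^2\le s_\ell^2,\qquad \E\sqrt{v_{\ell,t}}\le\frac{\sigma_\ell}{\sqrt b}+\E d_{\ell,t}.
\label{eq:basicerr}
\end{equation}
The first bound follows from the triangle and Jensen inequalities. The second uses orthogonality of martingale differences and $\sum_kw_{t,k}^2\le4\alpha$. The third follows from $v_{\ell,t}\le\sum_kw_{t,k}\|G_{\ell,k}-g_{\ell,t}\|^2$ and Minkowski's inequality.

In the upper-bound proofs, $\sum_{\ell,t}$ runs over all layers and all active $t\le T$. The drift of one layer need not be bounded by its own threshold, but the following aggregate bounds suffice.

\begin{lemma}[Drift is paid for by movement]
\label{lem:drift}
On every sample path,
\[
\sum_{\ell,t}d_{\ell,t}\|U_{\ell,t}\|\le\frac{2\cE}\alpha,\qquad \sum_{\ell,t}\sqrt{p_\ell}\,d_{\ell,t}\le\frac{2\gamma_+TB}\alpha.
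\]
\end{lemma}
\begin{proof}
By (A1), \eqref{eq:weights} and Cauchy--Schwarz,
\[
\sum_\ell\frac{d_{\ell,t}^2}{L_\ell}\le\sum_{j=1}^{t-1}2\alpha\mu^j\|W_t-W_{t-j}\|_L^2\le\sum_{j=1}^{t-1}2\alpha\mu^j\,j\sum_{i=1}^j\|U_{t-i}\|_L^2.
\]
Summing over $t$ and using $\sum_jj^2\mu^j\le2/\alpha^3$ gives $\sum_{\ell,t}d_{\ell,t}^2/L_\ell\le4\cE/\alpha^2$. Both claims follow by Cauchy--Schwarz. The second also uses $\cE\le\gamma_+^2TB$.
\end{proof}

\subsection{An observable bound on the noise}

We use the Bernstein form of \citep[Theorem~3.4]{pinelis}. If $Y_k$ are martingale differences in a Euclidean space, with $\|Y_k\|\le a$ and $\sum_k\E[\|Y_k\|^2\mid\cF_{k-1}]\le s^2$ almost surely, then
\begin{equation}
\Prob\Big(\Big\|\sum_kY_k\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2s^2+2ax/3}\Big).
\label{eq:pinelis}
\end{equation}

\begin{lemma}[Self-normalized bound]
\label{lem:self}
Let $X_1,\dots,X_t$ be martingale differences in a Euclidean space with $\sum_k\E[\|X_k\|^2\mid\cF_{k-1}]\le s^2$ almost surely, where $s>0$. With probability at least $1-3e^{-\Lambda}$,
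\[
\Big\|\sum_kX_k\Big\|\le4s\sqrt\Lambda+2\Big(\Lambda\sum_k\|X_k\|^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $I_k=\one\{\|X_k\|>s/\sqrt\Lambda\}$, and let $Y_k$ be $X_k(1-I_k)$ minus its conditional mean. Then
\[
X_k=Y_k-\E[X_kI_k\mid\cF_{k-1}]+X_kI_k.
\]
Apply \eqref{eq:pinelis} with $a=2s/\sqrt\Lambda$. It gives $\|\sum_kY_k\|\le3s\sqrt\Lambda$ except with probability $2e^{-3\Lambda/2}$. Since $\|X_k\|I_k\le\sqrt\Lambda\|X_k\|^2/s$, the conditional means have total norm at most $s\sqrt\Lambda$.

By Chebyshev's inequality, $\sum_k\E[I_k\mid\cF_{k-1}]\le\Lambda$. The process $\exp\sum_k\big(I_k-(e-1)\E[I_k\mid\cF_{k-1}]\big)$ is a supermartingale, so $\Prob(\sum_kI_k\ge3\Lambda)\le e^{(e-4)\Lambda}\le e^{-\Lambda}$. Outside this event, Cauchy--Schwarz gives $\|\sum_kX_kI_k\|\le(3\Lambda\sum_k\|X_k\|^2)^{1/2}$. Add the three bounds.
\end{proof}

\begin{lemma}[The threshold covers the noise]
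\label{lem:cover}
In either setting of Theorem~\ref{thm:main}, for every active $t$ there is $Z_{\ell,t}\ge0$ with
\[
\|N_{\ell,t}\|\le\theta_\ell+\zeta\sqrt{v_{\ell,t}}+d_{\ell,t}+Z_{\ell,t}.
\]
Moreover, $R\,\E Z_{\ell,t}\le\theta_\ell$ in setting (a), and $R\,\E Z_{\ell,t}\le s_\ell$ in setting (b).
\end{lemma}
\begin{proof}
Drop the indices $\ell,t$. In (a), take $Z=(\|N\|-\theta)_+$. Then $R\,\E Z\le Rs^2/(4\theta)=\theta$.

In (b), let $\bar g=\sum_kw_kg_k$. We have $\xi_k=N+(G_k-\bar M)-(g_k-\bar g)$ and $\sum_kw_k\|g_k-\bar g\|^2\le d^2$. By \eqref{eq:weights} and Minkowski's inequality,
\[
\Big(\sum_kw_k^2\|\xi_k\|^2\Big)^{1/2}\le2\sqrt\alpha\,\big(\|N\|+\sqrt v+d\big).
\]
Apply Lemma~\ref{lem:self} to $X_k=w_k\xi_k$. Outside an event $\mathcal B$ of probability at most $3e^{-\Lambda}=R^{-2}$,
\[
\|N\|\le4s\sqrt\Lambda+\tfrac\zeta2\big(\|N\|+\sqrt v+d\big).
\]
As $\zeta\le1$ and $8s\sqrt\Lambda=\theta$, this gives $\|N\|\le\theta+\zeta\sqrt v+d$. Take $Z=\|N\|\one_{\mathcal B}$. Cauchy--Schwarz gives $\E Z\le s/R$.
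\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Step 1 (telescoping).} Summing \eqref{eq:quad} gives $\sum_{\ell,t}\langle g_{\ell,t},U_{\ell,t}\rangle\le\Delta+\cE/2$. By \eqref{eq:basicerr},
\begin{equation}
\sum_{\ell,t}\langle\bar M_{\ell,t},U_{\ell,t}\rangle\le\Delta+\frac\cE2+\sum_{\ell,t}\big(\|N_{\ell,t}\|+d_{\ell,t}\big)\|U_{\ell,t}\|.
\label{eq:tele}
\end{equation}

\textbf{Step 2 (charging errors to accepted steps).} Substitute Lemma~\ref{lem:cover} into \eqref{eq:tele}. By Lemma~\ref{lem:drift}, the curvature and drift terms satisfy
\[
\frac\cE2+2\sum_{\ell,t}d_{\ell,t}\|U_{\ell,t}\|\le\frac{5\cE}\alpha\le\sum_{\ell,t}\gamma_{\ell,t}\chi_{\ell,t}\,\frac{5\gamma_+L_\ell p_\ell}\alpha.
\]
Let $\Gamma_{\ell,t}=\langle\bar M_{\ell,t},Q_{\ell,t}\rangle-\sqrt{p_\ell}(\tau_\ell+\zeta\sqrt{v_{\ell,t}})$. The choice of $\tau_\ell$ now gives
\[
\sum_{\ell,t}\gamma_{\ell,t}\chi_{\ell,t}\Gamma_{\ell,t}\le\Delta+\gamma_+\sum_{\ell,t}\sqrt{p_\ell}\,Z_{\ell,t}.
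\]
At active steps $\chi_{\ell,t}\Gamma_{\ell,t}=(\Gamma_{\ell,t})_+\ge0$. We may therefore replace $\gamma_{\ell,t}$ by $\gamma_-$, which yields
\begin{equation}
\sum_{\ell,t}(\Gamma_{\ell,t})_+\le\frac\Delta{\gamma_-}+R\sum_{\ell,t}\sqrt{p_\ell}\,Z_{\ell,t}.
\label{eq:excess}
\end{equation}

\textbf{Step 3 (from momentum to gradient).} Whether or not the gate is open,
\[
\|g_{\ell,t}\|_*\le\langle\bar M_{\ell,t},Q_{\ell,t}\rangle+\sqrt{p_\ell}\,\|\bar M_{\ell,t}-g_{\ell,t}\|
\le(\Gamma_{\ell,t})_++\sqrt{p_\ell}\big(\tau_\ell+\zeta\sqrt{v_{\ell,t}}+\|N_{\ell,t}\|+d_{\ell,t}\big).
\]
Take expectations and use \eqref{eq:excess}, \eqref{eq:basicerr}, $\zeta\le1$ and Lemma~\ref{lem:drift}:
\[
\sum_{\ell,t}\E\|g_{\ell,t}\|_*\le\frac\Delta{\gamma_-}+\frac{9\gamma_+TB}\alpha+\sum_{\ell,t}\sqrt{p_\ell}\Big(R\,\E Z_{\ell,t}+\theta_\ell+\frac{\zeta\sigma_\ell}{\sqrt b}+s_\ell\Big).
\]
For the stated $\eta$, the first two terms sum to $6T\sqrt{R\Delta B/(\alpha T)}$. The parenthesis is at most $2\theta_\ell+s_\ell\le4\sigma_\ell\sqrt{\alpha R/b}$ in (a). It is at most $2s_\ell+3\zeta\sigma_\ell/\sqrt b\le28\sigma_\ell\sqrt{\alpha\Lambda/b}$ in (b).

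\textbf{Step 4 (the idle phase).} Minimizing \eqref{eq:quad} over $U$ at the initial point gives $\sum_\ell\|g_{\ell,1}\|^2/L_\ell\le2\Delta$. Hence $\sum_\ell\|g_{\ell,1}\|_*\le\sqrt{2\Delta B}$. The idle steps stay at this point, and their share of all steps is at most $\min\{1,1/(\alpha T)\}\le(\alpha T)^{-1/2}$. Add their contribution, divide by $T\sqrt P$, and use $6+\sqrt2<8$. \qed

\subsection{Newton--Schulz directions and coupled weight decay}

\begin{proposition}[General directions]
\label{prop:general}
Replace $Q_{\ell,t}$, in both the gate and the update, by an $\cF_t$-measurable direction $D_{\ell,t}$ with $\|D_{\ell,t}\|\le\varrho_\ell$. Suppose that $a_{\ell,t}\ge0$ satisfies
\[
a_{\ell,t}\le\langle\bar M_{\ell,t},D_{\ell,t}\rangle+\varrho_\ell\|\bar M_{\ell,t}-g_{\ell,t}\|,\qquad a_{\ell,t}\le\varrho_\ell\|g_{\ell,t}\|.
\]
Then Theorem~\ref{thm:main} holds with $\varrho_\ell^2$ in place of $p_\ell$ throughout, and with $a_{\ell,t}$ in place of $\|g_{\ell,t}\|_*$ in the criterion.
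\end{proposition}
\begin{proof}
Lemma~\ref{lem:drift} and Steps 1 and 2 use only the norm bound on the direction. Step 3 uses only the first displayed inequality, and Step 4 only the second.
\end{proof}

For example, suppose that a Newton--Schulz routine gives $\langle\bar M,D\rangle\ge\beta\|\bar M\|$ and $\|D\|\le\varrho$, with $0<\beta\le\varrho$. Then $a=\beta\|g\|$ qualifies. Peng et al.\ \citep{peng} verify these bounds for $k$ steps of the standard quintic, with $\beta=17/25$ and $\varrho=3.4445^k$.

For OrScale's coupled direction $D=\lambda W+sQ$, with shape factor $s$ and exact polar factor $Q$, assume that $\gamma_+\lambda\le1$ and that $\lambda\|W\|_{\rm op}\le s$ initially. Each step replaces $\lambda W$ by a convex combination of $\lambda W$ and $-sQ$, so this bound persists and we may take $\varrho=2s\sqrt p$. The map $g\mapsto s\|g\|_*+\lambda\langle g,W\rangle$ is nonnegative and $\varrho$-Lipschitz. It vanishes at $0$ and equals $\langle\bar M,D\rangle$ at $\bar M$, so its value at the gradient qualifies as $a$. This is $\lambda$ times the Frank--Wolfe gap on the spectral ball of radius $s/\lambda$, the usual criterion under weight decay \citep{scion}.

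\subsection{Constructions for the lower bounds}

\textbf{Reduction to scalar layers.} Let $f(x,y)$ be a problem with two scalar layers, gap $\Delta/p$ and noise level $\sigma/\sqrt p$. Define $F(X,Y)=\sum_{i=1}^pf(X_{ii},Y_{ii})$, use the scalar noise times the identity, and start at zero. Then $F$ has parameters $\Delta,L,\sigma$. All iterates are multiples of the identity and follow the scalar method with thresholds $\tau_\ell/\sqrt p$. The criterion $\Psi$ is multiplied by $\sqrt p$. This cancels the factor $1/\sqrt p$ in each claimed level, so it suffices to treat $p=1$.

From now on, write $\gamma=\gamma_-$, $H=\sqrt{\Delta L}/200$ and $K=2000$. If there is no idle phase, every step counts as active. We first build a single layer whose loss climbs, and then pair it with a slow layer.

\begin{definition}[Pump]
A \emph{pump of strength} $E\in(0,H]$ consists of a function $u$, an additive noise law satisfying (A2), and a multiplier rule, with the following properties. First, $u(0)=0$, $|u'|\le7H$, and $u'$ is $L/2$-Lipschitz. Second, with probability at least $1/2$, the one-layer run on $u$ from $x=0$ satisfies $u(x)\ge E\gamma j-\Delta/2$ after $j$ active steps, simultaneously for all $j\le T$.
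\end{definition}

\begin{lemma}[A pump stalls a second layer]
\label{lem:embed}
If there is a pump of strength $E$, the method stalls at level $E/\sqrt2$.
\end{lemma}
\begin{proof}
Define $\phi$ by $\phi(0)=0$ and $\phi'(z)=\min\{1,(z/\Delta+3/2)_+\}$. Then $\phi(z)=z$ for $z\ge-\Delta/2$, $\inf\phi=-\Delta$, and $\phi'$ is $1/\Delta$-Lipschitz. Let
\[
f(x,y)=\phi\big(u(x)+Ey\big).
\]
Its gap at the origin is at most $\Delta$. Its gradient is Lipschitz with constant at most $L/2+50H^2/\Delta\le L$. Give the $x$-layer the pump's noise and multipliers. Give the $y$-layer no noise and the multiplier $r_{\min}$, so that $y\ge-\gamma j$ after $j$ active steps.

As long as $u(x)+Ey\ge-\Delta/2$, we have $\nabla f=(u'(x),E)$, and the $x$-layer follows its one-layer run. On the pump's event, this inequality persists by induction. So $\partial_yf=E$ at all iterates.
\end{proof}

Taking $u=0$ shows that every method under consideration, whatever its gate, stalls at level
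\begin{equation}
\tfrac1{\sqrt2}\min\{H,\ \Delta/(2\gamma T)\}.
\label{eq:slow}
\end{equation}

\begin{lemma}[Curvature pump]
\label{lem:curv}
Suppose that $\alpha\ge1/K$ or $R\ge K$. There is a number $A$, independent of the thresholds, with
\[
c\min\{\sqrt{\Delta L},\ LR\gamma/\alpha\}\le A\le H,
\]
for which the following holds. The ungated update, and also Algorithm~\ref{alg} when $\tau_1<A/2$, has a noiseless pump of strength $\min\{H,AR/K\}$. If $\alpha\ge1/K$, its multiplier is constant.
\end{lemma}
\begin{proof}
Let $n=\min\{\lceil1/(K\alpha)\rceil,\ \lfloor\sqrt{\Delta/L}/(R\gamma)\rfloor\}$.

\emph{Case $n\le1$.} Either $\alpha\ge1/K$ or $R\gamma>\frac12\sqrt{\Delta/L}$. In both cases $A=\min\{H,LR\gamma/200\}$ has the required size. Let
\[
u'(x)=-A+4A\sin^2\big(\pi x/(R\gamma)\big),
\]
and always use $r_{\max}$. The iterates lie in $R\gamma\mathbb Z$, where $u'=-A$. Thus $\bar M=-A$ and $v=0$, so every active step moves right and raises $u$ by $AR\gamma$. Also $|u''|\le4\pi L/200\le L/2$.

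\emph{Case $n\ge2$.} Now $\alpha<1/K$, so $R\ge K$. Put $h=nR\gamma$ and $A=Lh/200$. Since
\[
\min\big\{R\gamma/(K\alpha),\ \tfrac12\sqrt{\Delta/L}\big\}\le h\le\sqrt{\Delta/L},
\]
$A$ has the required size. Let $u'$ have period $2h$, with $u'=-A$ on $[0,h]$ and $u'(x)=-A+8A\sin^2(\pi x/h)$ on $[h,2h]$. Then $|u'|\le7A$, $|u''|\le L/2$, and $u$ gains $2Ah$ over each period. Use step length $R\gamma/K\ge\gamma$ on the first half of each period and $R\gamma$ on the second. A run that always moves right spends $Kn$ steps on the first half and $n$ on the second.

We show by induction that every active step does move right. Call a time \emph{high} if the iterate lies in the interior of a second half. Up to the current time $t$, high times form runs of length at most $n-1$, and each run is immediately preceded by at least $Kn$ other times. The weights $w_{t,k}$ are nondecreasing in $k$. So each run except the latest has at most $1/K$ times the weight of the gap that follows it. If there is a run at all, then $t\ge Kn$, and by \eqref{eq:weights} the latest run has weight at most $4(n-1)\max\{\alpha,1/t\}\le4/K$. The high times therefore have total weight at most $5/K=1/400$.

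Now $G_k+A$ lies in $[0,8A]$ and vanishes at all other times. Hence
\[
\bar M_t\le-0.98A,\qquad v_t\le\sum_kw_{t,k}(G_k+A)^2\le(0.4A)^2.
\]
So the direction is to the right. The gate, if present, is open, because $0.98A>A/2+0.4A$. This completes the induction. Within a period $u$ loses at most $2Ah$, so after $j$ active steps
\[
u(x)\ge2Ah\Big(\frac j{(K+1)n}-1\Big)-2Ah\ge\frac{AR}K\gamma j-4Ah.
\]
Finally, $4Ah\le\Delta/50$.
\end{proof}

\textbf{Rare spikes.} The next two pumps share a construction. For $0<q\le1/2$, let
\[
g=\min\big\{H,\ \tfrac\sigma2\sqrt{q/b}\big\},\qquad u(x)=gx.
\]
Each sample gradient equals $-g+2gb/q$ with probability $q/b$ (a \emph{spike}), and $-g$ otherwise. Its mean is $g$ and its variance is at most $4g^2b/q\le\sigma^2$. The batch gradient is $G_t=-g+2g\nu_t/q$, where the $\nu_t$ are independent $\mathrm{Binomial}(b,q/b)$ variables. Put $\omega_t=\sum_kw_{t,k}\nu_k^2$. Since $\nu_k\le\nu_k^2$ and $v_t\le\sum_kw_{t,k}(G_k+g)^2$,
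\begin{equation}
\bar M_t\le-g+2g\omega_t/q,\qquad \sqrt{v_t}\le2g\sqrt{\omega_t}/q.
\label{eq:spike}
\end{equation}
Let $S_t=\sum_{k\le t}\nu_k^2$. The averages $S_t/t$ form a nonnegative reverse martingale with mean at most $q+q^2\le2q$. By Doob's maximal inequality, the event
\[
\cG=\{S_t\le8qt\text{ for all }t\ge1\}
\]
has probability at least $3/4$.

\begin{lemma}[Noise pump without a gate]
\label{lem:noise}
With $q=2^{-17}\alpha$ and the constant multiplier $r_{\max}$, this construction is a pump of strength $\min\{H,Rg/2\}$ for the ungated update.
\end{lemma}
\begin{proof}
Work on $\cG$. There are no spikes before time $1/(8q)\ge2/\alpha$, so until then $\omega_t=0$ and all active steps move right. At later times \eqref{eq:weights} gives $w_{t,k}\le4\alpha\mu^{t-k}$. Thus $\sqrt{\omega_t}\le2\sqrt\alpha\sum_{k\le t}\mu^{(t-k)/2}\nu_k$ at all times. Using $1/(1-\sqrt\mu)\le2/\alpha$, we obtain
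\[
\sum_{i\le t}\sqrt{\omega_i}\le\frac{4S_t}{\sqrt\alpha}\le\frac{32qt}{\sqrt\alpha}.
\]
By \eqref{eq:spike}, an active step $i$ fails to move right only if $\omega_i\ge q/2$. There are at most $32\sqrt{2q/\alpha}\,t=t/8$ such steps up to time $t$. When $t\ge2/\alpha$, the number $j$ of active steps is at least $t/2$. So at every time, at most $j/4$ active steps have failed to move right, and $u(x)\ge gR\gamma j/2$.
\end{proof}

\begin{lemma}[Noise pump with a gate]
\label{lem:log}
In the setting of Theorem~\ref{thm:tight}(b), let $q=10^{-3}\alpha\Lambda$. Suppose that $\tau_1<g/2$ and $R\gamma/\alpha\le\sqrt{\Delta/L}$. Use $r_{\max}$ when $\bar M_t<0$, and $r_{\min}$ otherwise. Then the construction is a pump of strength $g$.
\end{lemma}
\begin{proof}
Let $n=\lceil30/\alpha\rceil$, so that $30\le\alpha n\le31$. For $i\ge0$, block $i$ consists of the times $2in+1,\dots,2(i+1)n$. Put $\rho_i=\sum_{k\le2in}\mu^{2in-k}\nu_k^2$. Call block $i$ \emph{eligible} if $\rho_i\le64qn$. Call it \emph{successful} if it is eligible and contains no spike.

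The last $n$ steps of a successful block are active, and at each of them
\[
\omega_t\le4\alpha\mu^n\rho_i\le256\,\alpha n\,e^{-\alpha n}q\le10^{-9}q.
\]
By \eqref{eq:spike}, $\bar M_t\le-0.99g$ and $\zeta\sqrt{v_t}\le0.016g$. So the gate is open, and each of these steps moves right by $R\gamma$. No step ever moves left by more than $\gamma$.

Let $e_I$ and $J_I$ count the eligible and successful blocks among the first $I$. On $\cG$,
\[
\sum_{i<I}\rho_i\le\frac{S_{2In}}{1-\mu^{2n}}\le32qnI,
\]
so $e_I\ge I/2$. Eligibility is determined before a block starts. Given the past, a block has no spike with probability
\[
\beta=(1-q/b)^{2nb}\ge e^{-4qn}\ge e^{-\Lambda/8}\ge R^{-1/2}\ge16/R.
\]
Since $1-\beta+\beta/e\le e^{-\beta/2}$, the process $\exp(\beta e_I/2-J_I)$ is a supermartingale. By Ville's inequality, $J_I\ge\beta e_I/2-2$ for all $I$, except with probability $e^{-2}<1/4$. Hence with probability at least $1/2$, we have $RJ_I\ge4I-2R$ for all $I$.

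On this event, after $t$ steps and with $I=\lfloor t/(2n)\rfloor$,
\[
x\ge\gamma(nRJ_I-t)\ge\gamma(t-4n-2Rn)\ge\gamma t-3Rn\gamma.
\]
Finally, $3Rn\gamma g\le93H\sqrt{\Delta/L}\le\Delta/2$. So $u(x)\ge g\gamma t-\Delta/2$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:ungated} and~\ref{thm:tight}}

\begin{proof}[Proof of Theorem~\ref{thm:ungated}]
Combine \eqref{eq:slow} with Lemmas~\ref{lem:embed}, \ref{lem:curv} and~\ref{lem:noise}, and choose the worst of the three instances. The update stalls at level
\[
c\min\Big\{\sqrt{\Delta L},\ \max\Big\{\frac\Delta{\gamma T},\ \frac{LR^2\gamma}\alpha,\ R\sigma\sqrt{\frac\alpha b}\Big\}\Big\}.
\]
The geometric mean of the first two entries of the maximum is $R\sqrt{\Delta L/(\alpha T)}$, which proves the lower bound. All multipliers used are constant in time when $\alpha\ge1/K$, that is, when $\mu\le0.9995$.

For the upper bound, \eqref{eq:tele} and Lemma~\ref{lem:drift} hold without the gate. With $\cE\le\gamma_+^2TB$, they give
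\[
\gamma_-\sum_{\ell,t}\|\bar M_{\ell,t}\|_*\le\Delta+\frac{3\gamma_+^2TB}\alpha+\gamma_+\sum_{\ell,t}\sqrt{p_\ell}\,\|N_{\ell,t}\|.
\]
By \eqref{eq:basicerr} and the second part of Lemma~\ref{lem:drift},
\[
\frac1T\sum_{\ell,t}\E\|g_{\ell,t}\|_*\le\frac{R\Delta}{\gamma_+T}+\frac{5R\gamma_+B}\alpha+2R\sum_\ell\sqrt{p_\ell}\,s_\ell.
\]
Substitute $\gamma_+$, add the idle steps as in Step 4, and use $2\sqrt5+\sqrt2<6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
(a) Let $A=\min\{H,LR\gamma/200\}$, $u(x)=\frac{AR\gamma}{2\pi}\sin\frac{2\pi x}{R\gamma}$ and $f(x,y)=\phi(u(x))$. This problem is admissible by the calculation in Lemma~\ref{lem:embed}. Use no noise and the multiplier $r_{\max}$. Whatever the gate does, $x$ stays in $R\gamma\mathbb Z$, where $\partial_xf=A$. So the method stalls at level $A/\sqrt2$. Combine this with \eqref{eq:slow}, using $\max\{\Delta/(\gamma T),LR\gamma\}\ge\sqrt{R\Delta L/T}$.

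(b) If $0<a\le\min\{\tau_1,H\}$, then Algorithm~\ref{alg} never moves on the noiseless problem $f(x,y)=\phi(ax)$. It therefore stalls at level $a/\sqrt2$.

Let $A$ be as in Lemma~\ref{lem:curv}. If $\tau_1\ge A/2$, use this observation with $a=A/2$. Otherwise that lemma gives a pump of strength at least $A$, because $R\ge K$. In both cases the method stalls at level
\begin{equation}
c\min\{\sqrt{\Delta L},\ LR\gamma/\alpha\}.
\label{eq:lag}
\end{equation}
If $R\gamma/\alpha>\sqrt{\Delta/L}$, this already proves the claim.

Otherwise, let $g$ be as in Lemma~\ref{lem:log}. Either $\tau_1\ge g/2$ and the observation applies, or that lemma gives a pump of strength $g$. So the method also stalls at level $c\min\{\sqrt{\Delta L},\sigma\sqrt{\alpha\Lambda/b}\}$. Combine this with \eqref{eq:slow} and \eqref{eq:lag}, using $\max\{\Delta/(\gamma T),LR\gamma/\alpha\}\ge\sqrt{R\Delta L/(\alpha T)}$.
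\end{proof}

\section{Comparison of guarantees}
\label{app:compare}

\begin{table}[h]
\centering
\small
\caption{Factor multiplying the leading $\epsilon^{-4}$ sample complexity for arbitrary multipliers in a band of ratio $R$, as $R$ grows. The first row concerns a different update and criterion. The lower bound in the last row is for the parameter family of Theorem~\ref{thm:tight}(b).}
\medskip
\begin{tabular}{llll}
\toprule
Result & Update & Criterion & Factor\\
\midrule
Guo et al.\ \citep{guo} & unnormalized momentum & Euclidean & $O(R^{5/2})$\\
Lou and You \citep{orscale} & polar factor, $\mu=0$ & nuclear & $O(R^4)$\\
Theorem~\ref{thm:ungated} & polar factor, best $\mu$ & nuclear & $\Theta(R^4)$\\
Theorems~\ref{thm:basic} and \ref{thm:main}(a) & polar factor, fixed threshold & nuclear & $O(R^2)$\\
Theorems~\ref{thm:main}(b) and \ref{thm:tight}(b) & polar factor, variance-aware threshold & nuclear & $\Theta(R\log R)$\\
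\bottomrule
\end{tabular}
\end{table}

\end{document}
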